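# Dynamical Mean-Field Theory Holds for Polynomially Many Steps of Convex Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamical mean-field theory (DMFT) predicts the trajectory of gradient descent when the dimension is comparable to the number of samples $n$ and the same data are reused at every step. The prediction is known to be correct for a fixed number of iterations $T$. However, the general finite-sample bounds grow at least exponentially with $T$, and they become vacuous after about $\log n$ steps. We remove this barrier for convex problems. For Gaussian data, a smooth convex loss and a convex, possibly non-smooth penalty, we prove that the error of DMFT is $O(T^4\log n/\sqrt n)$. The bound holds in any dimension and requires neither strong convexity nor non-degeneracy of the iterates. With a strongly convex penalty, it gives the rate $\tilde O(n^{-1/2})$ uniformly over all times. We also show that the rate $n^{-1/2}$ and a polynomial growth in $T$ are unavoidable, and that without convexity every deterministic prediction can fail after $O(\log n)$ steps.

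## 1 Introduction

When the number of parameters $d$ is comparable to the number of samples $n$, gradient descent (GD) on the training loss does not follow GD on the population loss. The iterates become correlated with the data, and this correlation determines the gap between training and test error. Dynamical mean-field theory accounts for it by replacing the data matrix with two Gaussian processes and two memory terms. The method comes from spin glass theory (Sompolinsky and Zippelius, 1982), and it is now a standard way to compute learning curves (Mignacco et al., 2020).

To measure its accuracy, let $\theta_t$ be the iterates of the algorithm, $\bar\theta_t$ the mean-field process, and $\varphi$ a Lipschitz statistic such as the estimation error. The quantity of interest is

$$
\mathrm{Err}(T)=\big|\varphi(\theta_1,\dots,\theta_T)-\mathbb E\,\varphi(\bar\theta_1,\dots,\bar\theta_T)\big|. \tag{1.1}
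$$

It vanishes as $n,d\to\infty$ over a fixed horizon (Celentano et al., 2020, 2021; Gerbelot et al., 2024). Finite-sample versions are also available (Han, 2025a; Reeves, 2025; Celentano et al., 2025), but their constants are at least exponential in $T$.

A logarithmic horizon excludes much of training, even for convex models. Without strong convexity, the optimization error of GD can decay as slowly as $1/T$. In logistic regression on separable data, the norm of the iterates grows like $\log T$ (Soudry et al., 2018), so the existing theory only sees norms of order $\log\log n$.

Is the logarithmic horizon a property of DMFT, or of its proofs? Can the prediction be trusted for polynomially many steps on problems as basic as logistic regression and the Lasso?

### 1.1 Main contribution

We show that convexity alone extends the horizon from logarithmic to polynomial.

**Theorem (main result, informal).** *Run proximal GD with a standard step size on Gaussian data, with a smooth convex loss and a convex penalty. Then, with high probability,*

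$$
\mathrm{Err}(T)=O\!\left(\frac{T^4\log n}{\sqrt n}\right).
$$

*The same bound holds for statistics of the predictions on the training set.*

Thus, DMFT is accurate for $n^{1/8-o(1)}$ iterations. The formal statement, Theorem 1, allows any dimension, anisotropic covariances, discrete labels, non-separable penalties, varying step sizes and mini-batches. Corollary 4.1 covers all $t\ge1$ at once when the penalty is strongly convex. Proposition 5.1 shows that the longest horizon over which a general deterministic prediction can hold is polynomial with convexity, and at most logarithmic without it.

Convexity makes GD stable under perturbations, but this fact alone does not give the theorem. The usual argument compares the empirical Gram matrices of the iterates with their mean-field values one step at a time. Each comparison loses a factor, and it involves inverting Gram matrices that become nearly singular as the algorithm converges.

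We avoid both operations. First, we drive the mean-field equations with Gaussian inputs of *arbitrary* covariance. Their memory terms satisfy an energy inequality whatever this covariance is, so the resulting processes concentrate uniformly over it. Second, we let the covariance be chosen by the realized trajectory, and show that the outcome is an approximate run of GD on the actual data. Third, we show that the process with this covariance is also an approximate run of GD in a Hilbert space, where the exact run is DMFT. Stability of GD, applied in each of the two spaces, concludes the proof.

Section 2 reviews earlier work, and Section 3 defines the two dynamics. Section 4 states the result, Section 5 gives the lower bounds, and Section 6 contains the proof.

## 2 Related work

**Fixed horizon.** Rigorous mean-field descriptions of iterative algorithms go back to Bolthausen (2014) and Bayati and Montanari (2011) for approximate message passing (AMP). Celentano et al. (2020) reduce general first-order methods to AMP. Celentano et al. (2021) treat gradient flows on bounded time intervals, and Gerbelot et al. (2024) treat stochastic gradient methods. The recent preprint arXiv:2612.20275 develops a Gaussian comparison for training dynamics. It reaches merely convex smooth objectives through strongly convex approximations and the stability of gradient flow, and it leaves non-smooth cases such as the $\ell_1$ penalty open.

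**Finite-sample bounds.** Rush and Venkataramanan (2018) control AMP for $o(\log n/\log\log n)$ iterations. The closest results to ours are the general bounds of Han (2025a), Reeves (2025) and Celentano et al. (2025). They do not need convexity, and the first allows non-Gaussian data, but all of them deteriorate at least exponentially in $T$. A similar dependence appears in the guarantees of Bellec and Tan (2024) for estimating the risk along a trajectory.

**Longer horizons in specific models.** Li and Wei (2022, 2024) analyze polynomially many iterations of AMP for spiked matrices and for sparse and robust regression. Jones and Pesenti (2025) do so for debiased power iteration. These algorithms contain a correction designed to cancel the memory, whereas GD does not. The preprint arXiv:2612.23526 develops a non-asymptotic DMFT for Langevin algorithms in the spiked matrix model. For least squares, the dynamics is linear and can be studied through random matrix theory (Ali et al., 2019). Han (2025b) obtains long-time results for non-convex GD when $n/d$ is large. We are not aware of an earlier bound polynomial in $T$ for general convex losses with $d$ proportional to $n$.

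**Techniques.** We use Bolthausen's conditioning in an orthonormal basis, as in Lu (2021). Reeves (2025) also couples the algorithm with a process driven by independent Gaussian vectors. Hilbert-space descriptions of mean-field limits appear in Chizat et al. (2024) and Celentano et al. (2025). The stability of convex GD is classical (see Hardt et al., 2016), and our energy inequalities are passivity estimates in the sense of control theory (Desoer and Vidyasagar, 1975). Bombari and Mondelli (2024) analyze private GD by showing that its clipping threshold is never reached along the path. Lemma 6.3 uses this device for the covariance parameters.

## 3 Gradient descent and its mean-field description

Let $x_1,\dots,x_n$ be i.i.d. $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$, forming the rows of $X$. The labels are $y_i=F(x_i^\top\theta^*,\omega_i)$. Here $F$ is any measurable function, the $\omega_i$ are i.i.d. uniform on $[0,1]$ and independent of $X$, and $\|\Sigma^{1/2}\theta^*\|=1$.

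Given losses $\ell_t$, convex penalties $R_t$ and a deterministic initialization $\theta_1$, proximal GD is

$$
z_t=X\theta_t,\qquad g_{t,i}=\ell_t'(z_{t,i};y_i),\qquad \theta_{t+1}=\mathrm{prox}_t\Big(\theta_t-\frac1nX^\top g_t\Big), \tag{3.1}
$$

where $\mathrm{prox}_t(x)=\arg\min_\theta\{R_t(\theta)+\frac12\|\theta-x\|^2\}$. Step sizes are absorbed in $\ell_t$ and $R_t$. In this section, $\ell_t'(\cdot;y)$ is $1$-Lipschitz and $\ell_t'(0;y)$ is square integrable.

**Definition 3.1 (DMFT).** Set $\bar\theta_0=\theta^*$ and $\bar\theta_1=\theta_1$. For $t\ge1$, define the scalars $\bar z_t,\bar g_t$ and the vector $\bar\theta_{t+1}\in\mathbb R^d$ by

$$
\begin{aligned}
&\bar z_t=w_t+\sum_{s=1}^{t-1}\bar b_{ts}\bar g_s,\qquad \bar g_t=\ell_t'(\bar z_t;y),\qquad y=F(w_0,\omega),\\
&\bar\theta_{t+1}=\mathrm{prox}_t\Big(\bar\theta_t-\Sigma^{1/2}u_t-\sum_{s=0}^t\bar a_{ts}\Sigma\bar\theta_s\Big).
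\end{aligned}
$$

The centered Gaussian processes $(w_t)_{t\ge0}$, $(u_t)_{t\ge1}$ and the uniform variable $\omega$ are independent, with

$$
\mathbb E[w_sw_t]=\mathbb E[\bar\theta_s^\top\Sigma\bar\theta_t],\qquad \mathbb E[u_su_t^\top]=\mathbb E[\bar g_s\bar g_t]\,I_d/n .
$$

The *response coefficients* solve, for $0\le j\le t$ and $1\le k<t$,

$$
\mathbb E[w_j\bar g_t]=\sum_{s=0}^t\bar a_{ts}\mathbb E[w_jw_s],\qquad
\mathbb E[u_k^\top\Sigma^{1/2}\bar\theta_t]=\sum_{s=1}^{t-1}\bar b_{ts}\mathbb E[\bar g_k\bar g_s]. \tag{3.2}
$$

Both systems are solvable, because their left-hand sides are orthogonal to the kernels of the Gram matrices. Different solutions give almost surely the same memory terms, so the law of the process is unique. For smooth models, Gaussian integration by parts gives the familiar solutions $\bar a_{ts}=\mathbb E[\partial\bar g_t/\partial w_s]$ and $\bar b_{ts}=\frac1n\mathbb E\,\mathrm{tr}(\Sigma^{1/2}\partial\bar\theta_t/\partial u_s)$.

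DMFT is itself an instance of proximal GD. To see this, let $\Omega$ carry independent standard Gaussian vectors $\zeta_1,\zeta_2,\ldots\in\mathbb R^d$. Let $\Omega'$ carry $\omega$ and independent standard Gaussians $\xi_0,\xi_1,\dots$. Consider the separable Hilbert spaces $\mathcal H=L^2(\Omega;\mathbb R^d)$ and $\mathcal H'=L^2(\Omega')$. For square-summable sequences $c$, with standard basis $(\mathbf e_j)$, set

$$
\mathcal Ic=\sum_{j\ge0}c_j\xi_j\in\mathcal H',\qquad \mathcal Jc=\frac1{\sqrt n}\sum_{j\ge1}c_j\zeta_j\in\mathcal H .
$$

**Proposition 3.2.** *Let $\mathcal A:\mathcal H\to\ell^2(\{0,1,\dots\})$ and $\mathcal B:\mathcal H'\to\ell^2(\{1,2,\dots\})$ be any linear isometric embeddings with $\mathcal A\Sigma^{1/2}\theta^*=\mathbf e_0$. Then*

$$
\mathbb X=(\mathcal I\mathcal A+\mathcal B^*\mathcal J^*)\Sigma^{1/2}:\mathcal H\to\mathcal H'
$$

*has norm at most $\sqrt{\|\Sigma\|}+\sqrt{\mathrm{tr}\,\Sigma/n}$. With $y=F(\xi_0,\omega)$ and $\bar\theta_1=\theta_1$, the iteration*

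$$
\bar z_t=\mathbb X\bar\theta_t,\qquad \bar g_t=\ell_t'(\bar z_t;y),\qquad \bar\theta_{t+1}=\mathrm{prox}_t(\bar\theta_t-\mathbb X^*\bar g_t),
$$

*where the non-linear maps act pointwise, realizes Definition 3.1.*

The next estimate therefore applies both to the algorithm and to DMFT.

**Proposition 3.3.** *Let $M:H\to H'$ be a linear map between Hilbert spaces with $\|M\|^2\le5/4$. Let $\pi_t:H\to H$ be $1$-Lipschitz, and let $\chi_t:H'\to H'$ satisfy $\langle\chi_t(z)-\chi_t(z'),z-z'\rangle\ge\|\chi_t(z)-\chi_t(z')\|^2$. Consider*

$$
z_t'=M\theta_t'+e_t,\qquad g_t'=\chi_t(z_t'),\qquad \theta_{t+1}'=\pi_t(\theta_t'-M^*g_t'+f_t),
$$

*and let $(\theta_t,z_t,g_t)$ be the run with the same initialization and $e_t=0$, $f_t=0$. Then, for every $m$,*

$$
\Big(\|\theta_{m+1}'-\theta_{m+1}\|^2+\frac14\sum_{t\le m}\|g_t'-g_t\|^2\Big)^{1/2}\le\Big(2\sum_{t\le m}\|e_t\|^2\Big)^{1/2}+\sum_{t\le m}\|f_t\|.
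$$

Both propositions are proved in Appendix A.

## 4 Main result

Fix a constant $K\ge1$.

**Assumption 1 (Data scaling).** $\sqrt{\|\Sigma\|}+\sqrt{\mathrm{tr}\,\Sigma/n}\le1$.

The left-hand side bounds $\mathbb E\|X\|/\sqrt n$. Since rescaling the data changes the effective step size, this is the usual requirement that the step size be at most the inverse smoothness. There is no separate restriction on $d$, and $\Sigma$ may be singular.

**Assumption 2 (Loss).** Each $\ell_t(\cdot;y)$ is non-negative and convex, with $1$-Lipschitz derivative. Moreover, $\sup_t\ell_t(0;y)\le\kappa(y)^2$ for a function $\kappa\ge0$ with $\mathbb E\exp(\kappa(y)^2/K^2)\le2$.

This covers the logistic and squared hinge losses, and the square and Huber losses with sub-Gaussian labels. It also covers multi-pass SGD in which each sample enters each batch with constant probability: the inclusion indicators can be made part of the label.

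**Assumption 3 (Penalty and initialization).** Each $R_t:\mathbb R^d\to(-\infty,\infty]$ is proper, closed, convex and minimized at $0$. Moreover, $\|\theta_1\|\le K$.

Examples are $R_t=0$, any norm, and the indicator of a closed convex set containing the origin. We only use that $\mathrm{prox}_t$ is $1$-Lipschitz and fixes $0$.

We call measurable functions $\varphi(\theta_1,\dots,\theta_T)$ and $\psi(z_1,\dots,z_T;y)$ *admissible* if $|\psi(0;y)|\le\kappa(y)$ and, for some weights $\lambda_t\ge0$ with $\sum_t\lambda_t\le1$,

$$
|\varphi(\theta)-\varphi(\theta')|\le\sum_t\lambda_t\|\theta_t-\theta_t'\|,\qquad |\psi(z;y)-\psi(z';y)|\le\sum_t\lambda_t|z_t-z_t'| .
$$

**Theorem 1.** *Let Assumptions 1–3 hold. There are $c,C>0$, depending only on $K$, with the following property. Suppose that $n\ge2$ and $T^4\log n\le c\sqrt n$. Fix admissible $\varphi,\psi$, and write $\psi_i=\psi(z_{1,i},\dots,z_{T,i};y_i)$ and $\bar\psi=\psi(\bar z_1,\dots,\bar z_T;y)$. Then, with probability at least $1-n^{-10}$,*

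$$
\mathrm{Err}(T)+\Big|\frac1n\sum_i\psi_i-\mathbb E\bar\psi\Big|+\Big|\Big(\frac1n\sum_i\psi_i^2\Big)^{1/2}-(\mathbb E\bar\psi^2)^{1/2}\Big|\le C\,\frac{T^4\log n}{\sqrt n}.
$$

Assumption 2 implies $(\ell_t')^2\le2\ell_t$, so $\sqrt{\ell_t}$ is $1$-Lipschitz. Hence the theorem applies to the square roots of the training and test losses. It also applies to $\|\theta_t-\theta^*\|$ and to Lipschitz averages over the coordinates of $\sqrt d\,\theta_t$.

**Corollary 4.1.** *Suppose in addition that $\ell_t$ and $R_t$ do not depend on $t$, and that the penalty is $\mu$-strongly convex, where $\mu\in(0,1]$ and $\mu^{-4}\log^5n\le c\sqrt n$. Then, for each $1$-Lipschitz $\varphi:\mathbb R^d\to\mathbb R$, with probability at least $1-n^{-9}$,*

$$
\sup_{t\ge1}|\varphi(\theta_t)-\mathbb E\varphi(\bar\theta_t)|\le C\,\frac{\log^5n}{\mu^4\sqrt n}.
$$

In particular, the regularization may vanish polynomially with $n$.

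## 5 Two examples

The following lower bounds apply to every deterministic prediction, including that of DMFT.

**Proposition 5.1.** *There are absolute constants $c,C>0$ such that, for all large $n$, the following hold with $d=1$.*

*(a) For each $T\ge2$, some instance satisfying Assumptions 1–3 has $\inf_{m\in\mathbb R}\mathbb P(|\theta_T-m|\ge c\sqrt{T/n})\ge1/3$.*

*(b) Some instance satisfying all the assumptions except convexity of the loss has $\inf_{m\in\mathbb R}\mathbb P(|\theta_T-m|\ge1/20)\ge1/3$ for every $T\ge C\log n$.*

*Proof.* Take $R_t=0$, $\theta_1=0$ and labels independent of the inputs. Write $S=\frac1n\sum_ix_i^2$.

(a) Let $\Sigma=1/(4T)$, $y\sim\mathcal N(0,1)$ and $\ell(z;y)=(z-y)^2/2$. Given the inputs, $\theta_T$ is Gaussian with standard deviation $(1-(1-S)^{T-1})/\sqrt{nS}$. With probability $1-o(1)$, we have $1/(8T)\le S\le1/(2T)$, and this deviation is at least a constant times $\sqrt{T/n}$. A Gaussian lies at least half a standard deviation away from any fixed point with probability above $0.6$.

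(b) Let $\Sigma=1/4$, let $y$ be uniform on $\{\pm\pi/3\}$, and let $\ell(z;y)=1+\cos(z+y)$. The training loss $L$ satisfies

$$
L'(0)\sim\mathcal N\big(0,\tfrac3{16n}\big),\qquad L''(0)=-S/2,\qquad |L''|\le S,\qquad |L'''|\le\tfrac1n\textstyle\sum_i|x_i|^3 .
$$

Thus, with probability $1-o(1)$, we have $|L'(0)|\ge1/n$, $|L''|\le1$ everywhere, and $L''\le-1/20$ on $[-1/20,1/20]$. The map $\theta\mapsto\theta-L'(\theta)$ is then non-decreasing, so the iterates are monotone. Inside the interval, their increments grow by a factor of at least $21/20$. Hence they leave it permanently within $C\log n$ steps. Finally, the law of $\theta_T$ is symmetric, since negating the inputs negates the iterates. ∎

## 6 Proof of Theorem 1

**Notation.** The constants $c,C$ depend only on $K$ and may change between occurrences. We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. On $\mathbb R^n$ we also use $\|x\|_n=\|x\|/\sqrt n$, for which the adjoint of $X$ is $X^\top/n$. Set

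$$
\delta=\frac{T^3\log n}{\sqrt n},\quad \sigma=\sqrt{\|\Sigma\|},\quad r=\sqrt{\frac{\mathrm{tr}\,\Sigma}n},\quad v_0=\Sigma^{1/2}\theta^*,\quad \Pi=I-v_0v_0^\top .
$$

By hypothesis $T\delta\le c$, so $n$ is large. We write $X=Z\Sigma^{1/2}$, where $Z$ has i.i.d. standard Gaussian entries. Appending coordinates of zero variance changes neither dynamics, so we assume $d\ge T+1$. The standard inequalities we use are listed in Appendix B.

### 6.1 Technical outline

We start by disconnecting the Gaussian inputs from the iterates. Fix deterministic vectors

$$
\alpha_t\in\mathrm{span}(\mathbf e_0,\dots,\mathbf e_t)\subseteq\mathbb R^{T+1},\qquad \beta_t\in\mathrm{span}(\mathbf e_1,\dots,\mathbf e_t)\subseteq\mathbb R^T,\qquad 1\le t\le T.
$$

Let $\alpha,\beta$ be the matrices with these columns, and put $\alpha_0=\mathbf e_0$. With $\xi=(\xi_0,\dots,\xi_T)$ and $\zeta=[\zeta_1,\dots,\zeta_T]\in\mathbb R^{d\times T}$, take the inputs

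$$
\tilde w_t=\xi^\top\alpha_t,\qquad \tilde u_t=\zeta\beta_t/\sqrt n,\qquad y=F(\xi_0,\omega).
$$

The *open-loop process* starts from $\tilde\theta_1=\theta_1$ and follows

$$
\begin{aligned}
&\tilde z_t=\tilde w_t+\sum_{s=1}^{t-1}b_{ts}\tilde g_s,&&\tilde g_t=\ell_t'(\tilde z_t;y),\\
&\tilde h_t=\tilde u_t+\sum_{s=0}^ta_{ts}\tilde v_s,&&\tilde\theta_{t+1}=\mathrm{prox}_t(\tilde\theta_t-\Sigma^{1/2}\tilde h_t),
\end{aligned} \tag{6.1}
$$

where $\tilde v_0=v_0$ and $\tilde v_t=\Sigma^{1/2}\tilde\theta_t$.

The coefficients are the average responses of this process, defined row by row in the order $a_{1\cdot},b_{2\cdot},a_{2\cdot},\dots$. Once the preceding rows are fixed, $\tilde v_t$ is a Lipschitz function of $\tilde u$, and $\tilde g_t$ is a Lipschitz function of $\tilde w$, uniformly in $y$. Since the inputs may be degenerate, we smooth them with independent standard Gaussian arrays $\nu,\nu'$. For $s\ge1$, set

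$$
a_{ts}=\lim_k\mathbb E\,\frac{\partial\tilde g_t}{\partial\tilde w_s}(\tilde w+\nu/k;y),\qquad
b_{ts}=\lim_k\frac1n\mathbb E\,\mathrm{tr}\,\frac{\partial\tilde v_t}{\partial\tilde u_s}(\tilde u+\nu'/k).
$$

The derivatives exist almost surely and the sequences are bounded. We take all the limits along one fixed free ultrafilter, which selects limit points consistently. Finally, set $a_{t0}=\mathbb E[\xi_0\tilde g_t]-\sum_{s=1}^ta_{ts}\langle\mathbf e_0,\alpha_s\rangle$.

Integrating by parts in $\xi_1,\dots,\xi_T$ and in $\zeta$, and then letting $k\to\infty$, gives

$$
\mathbb E[\xi\,\tilde g_t]=\sum_{s=0}^ta_{ts}\alpha_s,\qquad \frac1{\sqrt n}\mathbb E[\zeta^\top\tilde v_t]=\sum_{s=1}^{t-1}b_{ts}\beta_s . \tag{6.2}
$$

The coordinate $\xi_0$ of the first identity is the definition of $a_{t0}$, so no regularity of $F$ is needed. The construction is causal: $b_{t\cdot}$ depends only on $(\alpha_{<t},\beta_{<t})$, and $a_{t\cdot}$ only on $(\alpha_{\le t},\beta_{<t})$.

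Let $a,b$ denote the lower triangular $T\times T$ matrices of coefficients with $s\ge1$. The key lemma shows that the memory terms cannot amplify perturbations exponentially.

**Lemma 6.1.** *For every $(\alpha,\beta)$, we have $\|a\|\le2$, $|b_{ts}|\le3$, and*

$$
\|\tilde g\|\le4\|\tilde w\|+\sqrt{8T}\,\kappa(y), \tag{6.3}
$$

*where $\tilde g,\tilde w\in\mathbb R^T$. If the coefficients are held fixed while $\tilde\theta_1$ and $\tilde u$ are changed, the resulting changes satisfy*

$$
\max_{t\le T}\|\Delta\tilde\theta_t\|\le\|\Delta\tilde\theta_1\|+3\sum_t\|\Sigma^{1/2}\Delta\tilde u_t\|. \tag{6.4}
$$

These bounds are strong enough for a union bound over $(\alpha,\beta)$. Let $\mathcal G$ be the set of pairs with entries in $\frac1n\mathbb Z$ such that

$$
\|\alpha\|_F\le7KT,\qquad\|\beta\|_F\le7K\sqrt T. \tag{6.5}
$$

Then $\log|\mathcal G|\le CT^2\log n$. Let $\Xi\in\mathbb R^{n\times(T+1)}$ be standard Gaussian, independent of $\zeta$ and $(\omega_i)$. Let $\tilde G\in\mathbb R^{n\times T}$ have as its $i$-th row the copy of $\tilde g$ computed from $\omega_i$ and the $i$-th row of $\Xi$. Let $\tilde\psi_i$ be the corresponding copy of $\tilde\psi=\psi(\tilde z;y)$. Write $\tilde V=[\tilde v_1,\dots,\tilde v_T]$ and $\tilde m=\tilde V^\top v_0$.

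**Lemma 6.2.** *With probability at least $1-Cn^{-11}$, each of the following is at most $C\delta$, simultaneously for all $(\alpha,\beta)\in\mathcal G$:*

1. $|\varphi(\tilde\theta)-\mathbb E\varphi(\tilde\theta)|$;
2. $\|\tilde m-\mathbb E\tilde m\|+(\mathbb E\|\tilde m-\mathbb E\tilde m\|^2)^{1/2}+\|(\tilde V^\top\Pi\tilde V)^{1/2}-(\mathbb E\,\tilde V^\top\Pi\tilde V)^{1/2}\|_F$;
3. $n^{-1/2}\|\zeta^\top\tilde V-\mathbb E\,\zeta^\top\tilde V\|_F$;
4. $\|\Xi^\top\tilde G/n-\mathbb E\,\xi\tilde g^\top\|_F$;
5. $\|(\tilde G^\top\tilde G/n)^{1/2}-(\mathbb E\,\tilde g\tilde g^\top)^{1/2}\|_F$;
6. $|\frac1n\sum_i\tilde\psi_i-\mathbb E\tilde\psi|+|(\frac1n\sum_i\tilde\psi_i^2)^{1/2}-(\mathbb E\tilde\psi^2)^{1/2}|$.

Uniformity allows us to choose $(\alpha,\beta)$ from the trajectory itself. We call the result the *closed-loop process*. Hats denote open-loop quantities evaluated at the chosen pair and at the realized $(\Xi,\zeta,(\omega_i))$. In particular, $\hat z_t,\hat g_t\in\mathbb R^n$.

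**Lemma 6.3.** *One can construct $(\Xi,\zeta)$ and a random pair $(\hat\alpha,\hat\beta)\in\mathcal G$ jointly with the data, with the same labels, so that the following hold with probability at least $1-n^{-10}$. The conclusion of Lemma 6.2 is true, and*

$$
\max_{t\le T}\big(\|\hat\theta_t-\theta_t\|+\|\hat z_t-z_t\|_n\big)\le C\sqrt T\,\delta. \tag{6.6}
$$

*Moreover, there are matrices $Q=[v_0,q_1,\dots,q_T]$ and $P=[p_1,\dots,p_T]$ with orthonormal columns, and matrices $\alpha^\circ,\beta^\circ$, such that*

$$
\hat V=Q\alpha^\circ,\qquad\hat G=\sqrt n\,P\beta^\circ,\qquad\|\alpha^\circ-\hat\alpha\|_F+\|\beta^\circ-\hat\beta\|_F\le3T/n. \tag{6.7}
$$

By (6.7) and Lemma 6.2, the chosen pair nearly satisfies the covariance conditions of Definition 3.1. The last lemma turns this into closeness of the processes. It regards the open-loop variables as elements of $\mathcal H$ and $\mathcal H'$.

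**Lemma 6.4.** *Fix $(\alpha,\beta)$. Suppose that isometries as in Proposition 3.2 satisfy*

$$
\sum_{t=1}^T\big(\|\mathcal A\tilde v_t-\alpha_t\|^2+\|\mathcal B\tilde g_t-\beta_t\|^2\big)\le\eta^2 .
$$

*Then the corresponding realization of DMFT satisfies $\max_{t\le T}(\|\tilde\theta_t-\bar\theta_t\|_{\mathcal H}+\|\tilde z_t-\bar z_t\|_{\mathcal H'})\le CT\eta$.*

### 6.2 Analysis of the open-loop process

We first record two properties of a loss $\ell$ satisfying Assumption 2. Since $\ell'$ is non-decreasing and $1$-Lipschitz, increments satisfy $\Delta\ell'\,\Delta z\ge(\Delta\ell')^2$. Furthermore,

$$
z\ell'(z)\ge\ell(z)-\ell(0)+\tfrac12(\ell'(z)-\ell'(0))^2\ge\tfrac34\ell'(z)^2-2\ell(0). \tag{6.8}
$$

The first step is the standard inequality for smooth convex functions. The second uses $(\ell')^2\le2\ell$ and $(x-x')^2\ge x^2/2-x'^2$.

**Proof of Lemma 6.1.** We omit tildes. Let $a^{(m)},b^{(m)}$ be the leading $m\times m$ blocks. We prove by induction that, for all $c\in\mathbb R^m$,

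$$
(\mathrm B_m)\quad c^\top b^{(m)}c\le\frac r2\|c\|^2,\qquad\qquad(\mathrm A_m)\quad c^\top a^{(m)}c\ge\Big(1-\frac r2\Big)\|a^{(m)}c\|^2 .
$$

The statement $(\mathrm B_1)$ holds because $b^{(1)}=0$.

*From $(\mathrm B_m)$ to $(\mathrm A_m)$.* Compare two inputs $w\in\mathbb R^m$ with the same label. Since $\Delta z=\Delta w+b^{(m)}\Delta g$,

$$
\langle\Delta g,\Delta w\rangle=\langle\Delta g,\Delta z\rangle-\langle\Delta g,b^{(m)}\Delta g\rangle\ge(1-r/2)\|\Delta g\|^2 .
$$

Thus, wherever it exists, the Jacobian $J$ of $w\mapsto g$ satisfies $c^\top Jc\ge(1-r/2)\|Jc\|^2$ for all $c$. The set of such matrices is closed and convex, so it contains $a^{(m)}$.

*From $(\mathrm A_1),\dots,(\mathrm A_m)$ to $(\mathrm B_{m+1})$.* The vectors $v_1,\dots,v_{m+1}$ do not depend on row $m+1$ of $a$. For this step, replace that row by zero. The modified matrix satisfies $(\mathrm A_{m+1})$, as a direct consequence of $(\mathrm A_m)$.

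Compare two runs. Since $\mathrm{prox}_t$ is $1$-Lipschitz,

$$
\|\Delta\theta_{t+1}\|^2\le\|\Delta\theta_t\|^2-2\langle\Delta v_t,\Delta h_t\rangle+\|\Sigma^{1/2}\Delta h_t\|^2,\qquad \Delta h_t=\Delta u_t+\sum_{s=1}^ta_{ts}\Delta v_s .
$$

For $k\le m+1$, put $U^2=\sum_{t\le k}\|\Sigma^{1/2}\Delta u_t\|^2$ and $Y^2=\sum_{t\le k}\|\sum_{s=1}^ta_{ts}\Delta v_s\|^2$. Summing over $t\le k$, and applying $(\mathrm A_k)$ to each of the $d$ coordinates, gives

$$
\|\Delta\theta_{k+1}\|^2\le\|\Delta\theta_1\|^2-2\sum_{t\le k}\langle\Delta v_t,\Delta u_t\rangle-(2-r)Y^2+(U+\sigma Y)^2. \tag{6.9}
$$

Since $r+\sigma\le1$, we have $2-r\ge1+\sigma$, and Cauchy–Schwarz gives $(U+\sigma Y)^2\le U^2/r+\sigma Y^2$. Taking $\Delta\theta_1=0$ and $k=m+1$, we obtain

$$
2\sum_{t\le m+1}\langle\Delta v_t,\Delta u_t\rangle\le U^2/r .
$$

At a point of differentiability, let $\Delta u_t=\epsilon c_t\mathbf e_j$, with $\mathbf e_j\in\mathbb R^d$, and send $\epsilon\to0$. This yields

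$$
2\sum_{t,s}c_tc_s(\partial v_t/\partial u_s)_{jj}\le\Sigma_{jj}\|c\|^2/r .
$$

Sum over $j$, divide by $n$, and take the expectation and limit defining $b$. As $\mathrm{tr}\,\Sigma/n=r^2$, this proves $(\mathrm B_{m+1})$ and completes the induction.

*Consequences.* The statement $(\mathrm A_T)$ gives $\|a\|\le2$. Next, use $(U+\sigma Y)^2\le2U^2+2\sigma^2Y^2$ and $2\sigma^2\le1+\sigma$ in (6.9). With $D=\sum_t\|\Sigma^{1/2}\Delta u_t\|$ and $E=\max_t\|\Delta\theta_t\|$, we get

$$
E^2\le\|\Delta\theta_1\|^2+2ED+2D^2,
$$

which implies (6.4). In turn, (6.4) gives $|(\partial v_t/\partial u_s)_{jj}|\le3\Sigma_{jj}$, so $|b_{ts}|\le3r^2\le3$. Finally, (6.8) and $(\mathrm B_T)$ give

$$
\langle g,w\rangle=\langle g,z\rangle-\langle g,bg\rangle\ge\tfrac14\|g\|^2-2T\kappa(y)^2,
$$

which implies (6.3). ∎

**Proof of Lemma 6.2.** Let $N=C_1T^2\log n$. We choose $C_1$ so large that failure probabilities $Ce^{-N}$ sum to at most $n^{-11}$ over $\mathcal G$ and over a net of size $5^{T(T+1)}$. For $c$ small enough, $N\le n$. Fix $(\alpha,\beta)\in\mathcal G$.

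*Parameter side.* By (6.4) and (6.5),

$$
\max_t\|\Delta\tilde\theta_t\|\le3\sqrt{T/n}\,\|\beta\|\,\|\Delta\zeta\|_F\le\frac{CT}{\sqrt n}\|\Delta\zeta\|_F .
$$

Gaussian concentration proves item 1. Also, $\tilde\Theta=[\tilde\theta_1,\dots,\tilde\theta_T]$ and $\tilde V$ are $L$-Lipschitz functions of $\zeta$ in Frobenius norm, with $L=CT^{3/2}/\sqrt n$.

For item 2, let $Y=(\tilde V^\top\Pi\tilde V)^{1/2}$. By (B.1), the pair $\Gamma=(\tilde m,Y)$ is $2L$-Lipschitz. The Poincaré inequality, applied to each entry, gives $\mathbb E\|\Gamma-\mathbb E\Gamma\|^2\le CT^2L^2$. Gaussian concentration then gives $\|\Gamma-\mathbb E\Gamma\|\le CL\sqrt N\le C\delta$ outside an event of probability $2e^{-N}$. By (B.2),

$$
\|(\mathbb EY^2)^{1/2}-\mathbb EY\|_F^2\le\mathrm{tr}\big(\mathbb EY^2-(\mathbb EY)^2\big)=\mathbb E\|Y-\mathbb EY\|_F^2 ,
$$

and item 2 follows.

For item 3, we need the size of $\tilde\Theta$. By (6.3), $\|\tilde g\|$ has sub-Gaussian norm at most $CT$. Hence

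$$
\Big(\sum_ta_{t0}^2\Big)^{1/2}\le(\mathbb E\|\tilde g\|^2)^{1/2}+2\|\alpha\|_F\le CT .
$$

The initialization $0$ and the inputs $-a_{t0}v_0$ produce the zero trajectory. Comparing with it in (6.4) gives

$$
\max_t\|\tilde\theta_t\|\le K+3\sum_t\big(\|\Sigma^{1/2}\tilde u_t\|+|a_{t0}|\big).
$$

Since $\mathbb E\|\Sigma^{1/2}\tilde u_t\|^2=r^2\|\beta_t\|^2$, it follows that $\mathbb E\|\tilde\Theta\|_F\le CT^2$.

Fix $M\in\mathbb R^{T\times T}$ with $\|M\|_F=1$, and let $S=\Sigma^{1/2}\zeta M/\sqrt n$. Then $\mathbb E\|S\|_F^2\le1$, and

$$
\frac{\langle M,\zeta^\top\tilde V\rangle}{\sqrt n}=\langle S,\tilde\Theta\rangle=\frac{\|T^2S+\tilde\Theta\|_F^2-\|T^2S-\tilde\Theta\|_F^2}{4T^2}.
$$

Both norms are $CT^2/\sqrt n$-Lipschitz in $\zeta$ and have mean at most $CT^2$. Outside an event of probability $4e^{-N}$, their squares are therefore within $CT^4\sqrt{N/n}$ of their expectations. The left-hand side then deviates by at most $CT^2\sqrt{N/n}\le C\delta$. A $1/2$-net of matrices $M$ proves item 3.

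*Sample side.* For $M\in\mathbb R^{(T+1)\times T}$ with $\|M\|_F=1$, we have $|\xi^\top M\tilde g|\le\|M^\top\xi\|\|\tilde g\|$, which has sub-exponential norm at most $CT$. Bernstein's inequality and a net bound item 4 by $CT\sqrt{N/n}$.

Consider the event $O=\{\|\xi\|^2\le CT\log n,\ \kappa(y)^2\le C\log n\}$, with $C$ such that $\mathbb P(O^c)\le n^{-20}$. It does not depend on $(\alpha,\beta)$, and all its $n$ copies hold with probability at least $1-n^{-19}$. On $O$, (6.3) gives $\|\tilde g\|\le CT^{3/2}\sqrt{\log n}$. Lemma B.1 in dimension $T$ therefore bounds item 5 by

$$
CT^{3/2}\sqrt{\log n}\,\sqrt{TN/n}\le C\delta .
$$

Finally, $|\tilde\psi|\le\kappa(y)+\|\tilde w\|+3\sqrt T\|\tilde g\|$. This has sub-Gaussian norm at most $CT^{3/2}$, and it is at most $CT^2\sqrt{\log n}$ on $O$. Concentration of sub-Gaussian averages and Lemma B.1 in dimension one prove item 6. ∎

### 6.3 Analysis of the closed-loop process

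**Proof of Lemma 6.3.**

*Step 1: the algorithm stays bounded.* Let $\mathcal E$ be the event that $\|X\|^2\le5n/4$ and $\frac1n\sum_i\kappa(y_i)^2\le2K^2$. By Assumptions 1–2 and (B.3), it has probability at least $1-2e^{-cn}$. On $\mathcal E$, (6.8) and $\mathrm{prox}_t(0)=0$ give

$$
\|\theta_{t+1}\|^2\le\|\theta_t\|^2-\tfrac2n\langle g_t,z_t\rangle+\tfrac54\|g_t\|_n^2\le\|\theta_t\|^2-\tfrac14\|g_t\|_n^2+8K^2 .
$$

Consequently,

$$
\max_{t\le T}\|\theta_t\|\le3K\sqrt T,\qquad\Big(\sum_{t\le T}\|g_t\|_n^2\Big)^{1/2}\le6K\sqrt T. \tag{6.10}
$$

*Step 2: construction.* Let $\gamma=(\gamma_{st})_{1\le s\le T,\,0\le t\le T}$ be standard Gaussian and independent of the data. Denote the columns of $\Xi$ by $\Xi_0,\dots,\Xi_T$. Set $q_0=v_0$ and $\Xi_0=Zq_0=X\theta^*$, so that the labels agree with the true ones. Starting from $\hat\theta_1=\theta_1$, do the following for $t=1,\dots,T$.

1. Choose a unit vector $q_t\perp q_0,\dots,q_{t-1}$ with $\hat v_t\in\mathrm{span}(q_0,\dots,q_t)$. Let $\alpha_t^\circ$ be the coordinates of $\hat v_t$ in this basis. Obtain $\hat\alpha_t$ by rounding them toward zero to $\frac1n\mathbb Z$. If the columns chosen so far would violate (6.5), set $\hat\alpha_t=0$ instead, and say that *clipping* occurs.

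2. Define
$$\Xi_t=\Big(I-\sum_{1\le s<t}p_sp_s^\top\Big)Zq_t+\sum_{1\le s<t}\gamma_{st}p_s,$$
and compute $\hat z_t,\hat g_t$ row by row from (6.1).

3. Choose a unit vector $p_t\perp p_1,\dots,p_{t-1}$ with $\hat g_t\in\mathrm{span}(p_1,\dots,p_t)$. Let $\beta_t^\circ$ be the coordinates of $\hat g_t/\sqrt n$. Obtain $\hat\beta_t$ by the same rounding and clipping rule.

4. Define
$$\zeta_t=\Big(I-\sum_{s=0}^tq_sq_s^\top\Big)Z^\top p_t+\sum_{s=0}^t\gamma_{ts}q_s,$$
and compute $\hat h_t,\hat\theta_{t+1}$ from (6.1).

The unit vectors are obtained by Gram–Schmidt, with any measurable choice in degenerate cases. By causality, each coefficient in (6.1) is determined when it is needed.

At any stage, condition on $(\omega_i)$ and on the vectors $\Xi_s,\zeta_s$ already generated. By induction, the compression of $Z$ to the orthogonal complements of the directions already used is a standard Gaussian matrix. The next direction is a function of the conditioning variables. It therefore reveals one standard Gaussian column or row of this compression, independent of the rest. Unused entries of $\gamma$ supply the missing coordinates. Thus $\Xi$ and $\zeta$ are independent standard Gaussian matrices, independent of $(\omega_i)$, and Lemma 6.2 applies.

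For $s<t$, the definitions give $p_s^\top Zq_t=\zeta_s^\top q_t$ and $p_s^\top\Xi_t=\gamma_{st}$. For $s\ge t$, they give $p_s^\top Zq_t=p_s^\top\Xi_t$ and $\zeta_s^\top q_t=\gamma_{st}$. Hence

$$
ZQ=\Xi+P(\zeta^\top Q-\gamma),\qquad Z^\top P=\zeta+Q(\Xi^\top P-\gamma^\top). \tag{6.11}
$$

From now on, we work on the intersection of $\mathcal E$, the event of Lemma 6.2, and the event

$$
\|\Xi\|+\|\Sigma^{1/2}\zeta\|\le C\sqrt n,\qquad\|\gamma\|\le C\sqrt{T\log n}.
$$

By (B.3), this intersection has probability at least $1-n^{-10}$.

*Step 3: the closed-loop process approximately runs GD.* Let $a,b$ be the coefficients associated with $(\hat\alpha,\hat\beta)$, and set

$$
D_t=\frac{\zeta^\top\hat v_t}{\sqrt n}-\sum_{s=1}^{t-1}b_{ts}\hat\beta_s,\qquad D_t'=\frac{\Xi^\top\hat g_t}n-\sum_{s=0}^ta_{ts}\hat\alpha_s .
$$

The pair $(\hat\alpha,\hat\beta)$ belongs to $\mathcal G$ whether or not clipping occurs. By (6.2) and items 3–4 of Lemma 6.2, we have $\sum_t(\|D_t\|^2+\|D_t'\|^2)\le C\delta^2$.

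The closed-loop process is a perturbed run of (3.1), in the sense of Proposition 3.3, with $e_t=\hat z_t-X\hat\theta_t$ and $f_t=X^\top\hat g_t/n-\Sigma^{1/2}\hat h_t$. Substituting $\hat v_t=Q\alpha_t^\circ$ and $\hat g_t=\sqrt nP\beta_t^\circ$ and using (6.11), we find

$$
\begin{aligned}
-e_t&=\Xi(\alpha_t^\circ-\hat\alpha_t)+\sqrt n\,P\Big[D_t+\sum_{s=1}^{t-1}b_{ts}(\hat\beta_s-\beta_s^\circ)-\frac{\gamma\alpha_t^\circ}{\sqrt n}\Big],\\
f_t&=\frac{\Sigma^{1/2}\zeta}{\sqrt n}(\beta_t^\circ-\hat\beta_t)+\Sigma^{1/2}Q\Big[D_t'+\sum_{s=1}^ta_{ts}(\hat\alpha_s-\alpha_s^\circ)-\frac{\gamma^\top\beta_t^\circ}{\sqrt n}\Big].
\end{aligned}
$$

Over the columns that are not clipped, the rounding errors have total Frobenius norm at most $3T/n$. Lemma 6.1 gives $\|a\|\le2$ and $\|b\|\le3T$. Together with (6.5), these bounds yield

$$
\begin{aligned}
\Big(\sum_{t\le m}\|e_t\|_n^2\Big)^{1/2}&\le C\delta&&\text{if none of }\hat\alpha_{\le m},\hat\beta_{<m}\text{ is clipped},\\
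\sum_{t\le m}\|f_t\|&\le C\sqrt T\delta&&\text{if none of }\hat\alpha_{\le m},\hat\beta_{\le m}\text{ is clipped}.
\end{aligned} \tag{6.12}
$$

*Step 4: clipping never occurs.* Suppose that it has not occurred before iteration $m$. By Proposition 3.3 and (6.12), we have $\max_{t\le m}\|\hat\theta_t-\theta_t\|\le C\sqrt T\delta\le1$, provided that $c$ is small enough. Then (6.10) gives $\sum_{t\le m}\|\alpha_t^\circ\|^2\le(4KT)^2$, so $\hat\alpha_m$ is not clipped.

Now apply Proposition 3.3 up to time $m$, with $f_m$ replaced by zero. This replacement does not affect $\hat g_1,\dots,\hat g_m$, and we get $\sum_{t\le m}\|\hat g_t-g_t\|_n^2\le1$. By (6.10), $\sum_{t\le m}\|\beta_t^\circ\|^2\le(7K)^2T$, so $\hat\beta_m$ is not clipped either.

By induction, no column is clipped, which proves (6.7). Proposition 3.3, (6.12) and the identity $\hat z_t-z_t=X(\hat\theta_t-\theta_t)+e_t$ then give (6.6). ∎

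**Proof of Lemma 6.4.** The identities (6.2) say that $\mathcal I^*\tilde g_t=\sum_{s=0}^ta_{ts}\alpha_s$ and $\mathcal J^*\tilde v_t=\sum_{s=1}^{t-1}b_{ts}\beta_s$. Also, $\tilde w_t=\mathcal I\alpha_t$ and $\tilde u_t=\mathcal J\beta_t$. Since $\mathcal A^*\mathcal A=I$ and $\mathcal B^*\mathcal B=I$,

$$
\begin{aligned}
e_t&:=\tilde z_t-\mathbb X\tilde\theta_t=\mathcal I(\alpha_t-\mathcal A\tilde v_t)+\mathcal B^*\sum_{s=1}^{t-1}b_{ts}(\mathcal B\tilde g_s-\beta_s),\\
f_t&:=\mathbb X^*\tilde g_t-\Sigma^{1/2}\tilde h_t=\Sigma^{1/2}\mathcal J(\mathcal B\tilde g_t-\beta_t)+\Sigma^{1/2}\mathcal A^*\sum_{s=1}^ta_{ts}(\alpha_s-\mathcal A\tilde v_s).
\end{aligned}
$$

The term $s=0$ is absent because $\mathcal Av_0=\alpha_0$. By Lemma 6.1 and $\|\Sigma^{1/2}\mathcal J\|=r\le1$,

$$
\Big(\sum_t\|e_t\|^2\Big)^{1/2}\le(1+3T)\eta,\qquad\sum_t\|f_t\|\le3\sqrt T\eta .
$$

Proposition 3.3 with $M=\mathbb X$ bounds $\tilde\theta_t-\bar\theta_t$. The identity $\tilde z_t-\bar z_t=\mathbb X(\tilde\theta_t-\bar\theta_t)+e_t$ bounds the predictions. ∎

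**Proof of Theorem 1.** Fix an outcome in the event of Lemma 6.3, and regard all hatted quantities as deterministic. Consider the open-loop process with parameters $(\hat\alpha,\hat\beta)$, as elements of $\mathcal H$ and $\mathcal H'$. We construct the isometries required by Lemma 6.4.

By (6.7) and the polar decomposition, $\beta^\circ=O(\hat G^\top\hat G/n)^{1/2}$ for some orthogonal $T\times T$ matrix $O$. The assignment

$$
\mathcal B\tilde g_t=O(\mathbb E\,\tilde g\tilde g^\top)^{1/2}\mathbf e_t
$$

preserves inner products. We extend it to $\mathcal H'$ by embedding the orthogonal complement of the $\tilde g_t$ into the coordinates beyond $T$. Item 5 of Lemma 6.2 gives $\sum_t\|\mathcal B\tilde g_t-\beta_t^\circ\|^2\le C\delta^2$.

Next, write $\alpha_t^\circ=\hat m_t\mathbf e_0+\alpha_t^\perp$, where $\hat m=\hat V^\top v_0$. By (6.7), the vectors $\alpha_t^\perp\in\mathrm{span}(\mathbf e_1,\dots,\mathbf e_T)$ have Gram matrix $\hat V^\top\Pi\hat V$. Apply the same construction to the elements $\Pi\tilde v_t\in\mathcal H$ and the targets $\alpha_t^\perp$. These elements are orthogonal to $v_0$, so we may also set $\mathcal Av_0=\mathbf e_0$ before extending. Then

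$$
\mathcal A\tilde v_t-\alpha_t^\circ=\mathcal A\big((\tilde m_t-\hat m_t)v_0\big)+\big(\mathcal A\Pi\tilde v_t-\alpha_t^\perp\big),
$$

and item 2 gives $\sum_t\|\mathcal A\tilde v_t-\alpha_t^\circ\|^2\le C\delta^2$.

After adding the rounding errors in (6.7), Lemma 6.4 applies with $\eta=C\delta$. The law of DMFT does not depend on the isometries. Therefore, by (6.6), item 1 of Lemma 6.2, and Lemma 6.4,

$$
\mathrm{Err}(T)\le|\varphi(\theta)-\varphi(\hat\theta)|+|\varphi(\hat\theta)-\mathbb E\varphi(\tilde\theta)|+|\mathbb E\varphi(\tilde\theta)-\mathbb E\varphi(\bar\theta)|\le CT\delta .
$$

Both couplings preserve the labels. Admissibility thus gives $\|(\psi_i-\hat\psi_i)_i\|_n\le C\sqrt T\delta$ and $\|\tilde\psi-\bar\psi\|_{\mathcal H'}\le CT\delta$. Together with item 6, these bound the other two terms of the theorem. ∎

**Proof of Corollary 4.1.** The proximal map is $(1+\mu)^{-1}$-Lipschitz, and the gradient step is $1$-Lipschitz by (A.1). Hence one iteration is a $(1+\mu)^{-1}$-contraction, both in $\mathbb R^d$ on the event $\mathcal E$ and in $\mathcal H$. In both spaces, the first increment has norm at most $C$.

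Take $T=\lceil4\mu^{-1}\log n\rceil$. For all $t\ge T$,

$$
\|\theta_t-\theta_T\|+\|\bar\theta_t-\bar\theta_T\|_{\mathcal H}\le C\mu^{-1}(1+\mu)^{-T}\le C/n .
$$

It remains to apply Theorem 1 to each of the first $T$ iterates and take a union bound. ∎

## 7 Concluding remarks

For convex losses and Gaussian data, DMFT describes proximal GD for polynomially many iterations, with an error that is optimal in $n$ up to a logarithm. The proof never inverts a Gram matrix of the iterates. It relies instead on energy inequalities for the memory terms that hold for every covariance of the Gaussian inputs.

We have not determined the best exponent of $T$: our bounds place it between $1/2$ and $4$. Non-Gaussian data would need a replacement for the identities (6.11), and methods with momentum would need new versions of Proposition 3.3 and Lemma 6.1.

## A Proofs for Section 3

**Proof of Proposition 3.2.** The norm bound follows from $\|\mathcal Ic\|=\|c\|$ and $\|\Sigma^{1/2}\mathcal Jc\|^2=\|c\|^2\,\mathrm{tr}\,\Sigma/n$.

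Set $\bar\theta_0=\theta^*$, $\bar v_t=\Sigma^{1/2}\bar\theta_t$, $w_t=\mathcal I\mathcal A\bar v_t$ and $u_t=\mathcal J\mathcal B\bar g_t$. Since $\mathcal A,\mathcal B$ are isometries, $w$ and $u$ are Gaussian processes with the covariances of Definition 3.1. Moreover, $w_0=\xi_0$.

Suppose inductively that $\bar\theta_t$ is a function of $u_1,\dots,u_{t-1}$, and that each $\bar g_s$ with $s<t$ is a function of $(w_0,\dots,w_s,\omega)$. If $c\perp\mathcal B\bar g_1,\dots,\mathcal B\bar g_{t-1}$, then $\mathcal Jc$ is centered and independent of $\bar v_t$, so $\langle c,\mathcal J^*\bar v_t\rangle=0$. Thus

$$
\mathcal J^*\bar v_t=\sum_{s=1}^{t-1}\bar b_{ts}\mathcal B\bar g_s
$$

for some coefficients. Taking inner products with $\mathcal B\bar g_k$ shows that they solve (3.2). It follows that $\mathbb X\bar\theta_t=w_t+\sum_s\bar b_{ts}\bar g_s$, and that $\bar g_t$ is a function of $(w_0,\dots,w_t,\omega)$.

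The same reasoning gives $\mathcal I^*\bar g_t=\sum_{s=0}^t\bar a_{ts}\mathcal A\bar v_s$, with coefficients solving (3.2). Hence $\mathbb X^*\bar g_t=\Sigma^{1/2}(u_t+\sum_s\bar a_{ts}\bar v_s)$. This is the update of Definition 3.1, and it makes $\bar\theta_{t+1}$ a function of $u_1,\dots,u_t$. ∎

**Proof of Proposition 3.3.** Let $\Delta$ denote the difference between the perturbed and exact runs. Since $M\Delta\theta_t=\Delta z_t-e_t$,

$$
\begin{aligned}
\|\Delta\theta_t-M^*\Delta g_t\|^2&\le\|\Delta\theta_t\|^2-\tfrac34\|\Delta g_t\|^2+2\langle\Delta g_t,e_t\rangle\\
&\le\|\Delta\theta_t\|^2-\tfrac14\|\Delta g_t\|^2+2\|e_t\|^2 .
\end{aligned} \tag{A.1}
$$

Let $E_t^2=\|\Delta\theta_t\|^2+\frac14\sum_{s<t}\|\Delta g_s\|^2$. As $\pi_t$ is $1$-Lipschitz, (A.1) gives $E_{t+1}\le(E_t^2+2\|e_t\|^2)^{1/2}+\|f_t\|$. The claim follows by induction from $E_1=0$, using $\sqrt{(x+x')^2+e^2}\le\sqrt{x^2+e^2}+x'$ for $x,x'\ge0$. ∎

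## B Auxiliary lemmas

For matrices $A,B$ of the same size, Araki and Yamagami (1981) prove

$$
\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|_F\le\sqrt2\,\|A-B\|_F. \tag{B.1}
$$

For $A\succeq B\succeq0$, the inequality of Powers and Størmer (1970) gives

$$
\|A^{1/2}-B^{1/2}\|_F^2\le\mathrm{tr}(A-B). \tag{B.2}
$$

We also use the following standard facts (see, e.g., Vershynin, 2018).

- An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It is within $L\sqrt{2N}$ of its mean with probability at least $1-2e^{-N}$.
- For a standard Gaussian matrix $W\in\mathbb R^{k\times d}$ and $S\succeq0$, with probability at least $1-e^{-N}$,
$$\|WS^{1/2}\|\le\sqrt{\mathrm{tr}\,S}+\sqrt{\|S\|}\,(\sqrt k+\sqrt{2N}). \tag{B.3}$$
- With probability at least $1-2e^{-N}$, an average of $n$ i.i.d. variables with sub-exponential norm at most $L$ deviates from its mean by at most $CL(\sqrt{N/n}+N/n)$. For variables bounded by $L$ with variance at most $v$, the bound is $C(\sqrt{vN/n}+LN/n)$.
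- The unit sphere of $\mathbb R^k$ has a $1/2$-net of size at most $5^k$. The norm of a vector is at most twice its largest inner product with a point of the net.

**Lemma B.1.** *Let $Y\in\mathbb R^m$ be a random vector and $O$ an event, with $\mathbb P(O^c)\le n^{-20}$, $\|Y\|\le D$ on $O$, and $\mathbb E\|Y\|^4\le D^4$. Let $(Y_i,O_i)_{i\le n}$ be independent copies, and let $N\ge m^2$. Outside an event of probability $e^{-N}$, if all the $O_i$ hold, then*

$$
\Big\|\Big(\frac1n\sum_iY_iY_i^\top\Big)^{1/2}-(\mathbb EYY^\top)^{1/2}\Big\|_F\le CD\sqrt{\frac{mN}n}.
$$

*Proof.* Let $S=\mathbb E[YY^\top\mathbf 1_O]$ and $\hat S=\frac1n\sum_iY_iY_i^\top\mathbf 1_{O_i}$. By (B.2) and Cauchy–Schwarz, $\|(\mathbb EYY^\top)^{1/2}-S^{1/2}\|_F\le Dn^{-5}$. It remains to compare $\hat S$ and $S$.

For $x,x'\ge0$ and $\rho>0$,

$$
(\sqrt x-\sqrt{x'})^2\le\frac{2(x-x')^2}{x+\rho^2}+\rho^2 .
$$

Indeed, either $\sqrt x+\sqrt{x'}\le\rho$, or $(\sqrt x+\sqrt{x'})^2\ge(x+\rho^2)/2$. Apply this to each pair of eigenvalues of $S$ and $\hat S$, weight by the squared inner product of the eigenvectors, and sum. We obtain

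$$
\|\hat S^{1/2}-S^{1/2}\|_F^2\le2\|(S+\rho^2I)^{-1/2}(\hat S-S)\|_F^2+m\rho^2 .
$$

The matrix $(S+\rho^2I)^{-1/2}YY^\top\mathbf 1_O$ has Frobenius norm at most $D^2/\rho$. Its expected squared Frobenius norm is at most $D^2\,\mathrm{tr}((S+\rho^2I)^{-1}S)\le mD^2$. Bernstein's inequality and a net of size $5^{m^2}$ give, with probability at least $1-e^{-N}$,

$$
\|(S+\rho^2I)^{-1/2}(\hat S-S)\|_F\le C\Big(D\sqrt{\frac{mN}n}+\frac{D^2N}{\rho n}\Big).
$$

Choosing $\rho=D\sqrt{N/n}$ completes the proof. ∎
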